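# Short Proofs of the Capacity Bounds for Partially Ordered Feature Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the features of a linear classifier test for substructures, its capacity can be bounded in terms of the number of features on each level of the substructure order and the probability of reaching that level. Rückert gave such a bound for Lipschitz losses and a companion bound for the zero-one loss. The standard proof of the former needs symmetrization, the contraction principle and an estimate of a Rademacher average. We replace all three by one induction on the sample size, which uses neither a ghost sample nor random signs. We also derive the zero-one bound from two applications of Hoeffding's inequality. Both results are obtained at full strength, and the only outside tool is the bounded differences inequality.

**Key words:** capacity control, partially ordered features, uniform convergence, Lipschitz loss

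## 1 Introduction

This paper is about generalization bounds for linear classifiers whose features are partially ordered. Strings provide a typical example: a text that contains a word also contains every substring of that word. There are many long words, but each of them is rare. Rückert [12] quantified this trade-off by the capacity measure $C=\sum_j d_j\lambda_j$, where $d_j$ counts the features on level $j$ and $\lambda_j$ bounds the probability of reaching that level. His main result, Theorem 3 in [12], bounds the gap between true and empirical error for an $L$-Lipschitz loss by $2L\sqrt{C/n}$ plus a confidence term. All his estimates for itemsets, strings, trees and graphs rest on it.

We ask how little is needed to prove this result. The proof in [12] quotes the theory of Rademacher complexities from [3]. The simplest complete proof we know is the textbook one (see chapter 26 of [13], and [2] for a recent account). It has four steps:

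1. Reduce the problem to the expected largest gap by a concentration inequality.
2. Symmetrize with a ghost sample and random signs.
3. Remove the loss by the contraction principle [6], using the short induction of Meir and Zhang [10].
4. Estimate the remaining Rademacher average.

We keep the first step and replace the other three by a single induction, which is about as long as the proof of step 3 alone. The idea is to compare all classifiers with one reference classifier that is chosen before the last example is drawn. This makes symmetrization unnecessary.

We then have a complete proof of the main result. We also give a short proof of the zero-one bound, Theorem 2 in [12]. In the setting of [12] it needs neither Rademacher averages nor Sauer's lemma.

## 2 Background

We work in the setting of [12]. Let $\mathcal F$ be a set of $m$ Boolean features with a partial order $R$, written $\preceq$. The instance space $\mathcal X_R\subseteq\{0,1\}^m$ contains the vectors $x$ with $f(x)\ge f'(x)$ whenever $f\preceq f'$. One feature $f_0$ stands for the empty substructure. It precedes all other features and equals one on every instance.

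The examples $(x_1,y_1),\dots,(x_n,y_n)$ are drawn independently from a distribution $P$ on $\mathcal X_R\times\{-1,1\}$. For $w\in\mathbb R^m$ and a loss $l$ with values in $[0,1]$, put
$$\varepsilon_w:=\mathbf E\,l(w^Tx,y),\qquad \hat\varepsilon_w:=\frac1n\sum_{i=1}^n l(w^Tx_i,y_i).$$
The zero-one loss is the indicator of $\operatorname{sgn}(w^Tx)\ne y$, where $\operatorname{sgn}(0)$ is a fixed label. A loss is $L$-Lipschitz if $|l(a,y)-l(b,y)|\le L|a-b|$ for all $a,b,y$. It need not be convex. We write $\|\cdot\|$ for the Euclidean norm and $\mathcal B$ for its closed unit ball. Throughout, $0<\delta<1$ and logarithms are natural.

The *level* $\lambda(f)$ of a feature is the number of elements in a longest chain ending in $f$. The level $\lambda(x)$ of an instance is the largest level of a feature with $f(x)=1$. Let $k$ be the largest level and let $d_j\ge1$ be the number of features on level $j\le k$. The *level probabilities* may be any numbers $\lambda_1,\dots,\lambda_k\in[0,1]$ with
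$$\Pr[f(x)=1]\le\lambda_{\lambda(f)}\ \text{ for all } f,\qquad\Pr[\lambda(x)=j]\le\lambda_j\ \text{ for all } j. \tag{1}$$
These are the two properties used by the proofs in [12]. Both hold when $\lambda_j$ bounds the probability of drawing an instance of level at least $j$, which is how [12] describes it in words. Section 3.3 comments on the formula printed there.

Like the earlier proofs, we use the bounded differences inequality [9]. If a real function $g$ of $n$ independent examples changes by at most $1/n$ when one example is replaced, then with probability at least $1-\delta$
$$g\le \mathbf E\,g+\sqrt{\frac{\log(1/\delta)}{2n}}. \tag{2}$$
For averages this is Hoeffding's inequality.

## 3 Bounds for Ordered Feature Sets

We first state the two bounds and explain the ideas behind them. We then pass to infinitely many features and settle a point about the definition of $\lambda_j$.

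### 3.1 Distribution-Dependent Bounds

**Theorem 1 (zero-one loss).** *Let*
$$D_R:=\sum_{i=1}^n\log\Big[\sum_{j=1}^k\lambda_j\exp\Big(\frac ki d_j\Big)\Big].$$
*For the zero-one loss, with probability at least $1-\delta$, all $w\in\mathbb R^m$ satisfy*
$$\varepsilon_w\le\hat\varepsilon_w+\sqrt{\frac{2D_R}{n}}+\sqrt{\frac{\log(1/\delta)}{2n}}.$$

**Theorem 2 (main bound).** *Let $C:=\sum_{j=1}^k d_j\lambda_j$. For an $L$-Lipschitz loss, with probability at least $1-\delta$, all $w\in\mathcal B$ satisfy*
$$\varepsilon_w\le\hat\varepsilon_w+2L\sqrt{\frac Cn}+\sqrt{\frac{\log(1/\delta)}{2n}}.$$

The Appendix contains both proofs. The two statements imply Theorems 2 and 3 of [12], respectively. The former has $2D_R+\log(1/\delta)$ in place of $2D_R$, and the latter has the larger confidence term $\sqrt{8\log(2/\delta)/n}$. The constants in Theorem 2 are not new, since the Rademacher method also yields them (see e.g. [4]).

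The obstacle to proving Theorem 2 by adding one example at a time is the following. Example $t$ contributes $\varepsilon_w-l(w^Tx_t,y_t)$ to the gap. The second term depends on $w$ only through $w^Tx_t$, but the first depends on $w$ in all directions. A ghost sample is the usual way to remove it. Instead, if $A(w)$ is the objective accumulated so far, we let $v$ maximize $\frac12A(v)+\varepsilon_v$. This allows us to replace $w$ by $v$ in the true error and in one half of $A$. Since $v$ does not depend on example $t$, its contribution has mean zero.

The other ingredients have precedents. We resolve an absolute value by giving opposite signs to two copies of $A$, as Meir and Zhang do [10] (see also [8]). A square-root potential like ours appears in the analysis of online linear games [1]. Testing a hypothesis built from earlier examples on the next one is standard in online learning, and it is used for generalization bounds in [7]. A contraction principle without symmetrization, for sums with centered scalar coefficients, is derived from the convex order in [5]. Our contribution is the choice of $v$ and the single induction it permits, for which we know no earlier source.

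Theorem 1 has a short proof for a different reason. Only one instance has level one. If $p$ is the total probability of all other instances, then $\sqrt{2D_R/n}\ge p$ for every $n$. The bound can therefore afford an error on all of those instances, and only a single prediction remains to be controlled. This also shows that the zero-one bound does not tend to zero when $p>0$.

### 3.2 Infinite Feature Sets

The applications in [12] include countably many features with $C=\sum_{j\ge1}d_j\lambda_j<\infty$. Theorem 2 remains true in this case, with $\mathcal B$ the unit ball of $\ell_2$.

Indeed, its proof uses the order only through $\mathbf E\|x\|^2\le C$, so it applies to the first $m$ features with the same $C$ for every $m$. The resulting events decrease with $m$, and hence their intersection has probability at least $1-\delta$. On this intersection the bound holds for all finitely supported $w\in\mathcal B$. These vectors are dense in $\mathcal B$. Since $\mathbf E\|x\|<\infty$, both errors are almost surely continuous in $w$, and the bound extends to all of $\mathcal B$.

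### 3.3 Level Probabilities and Point Probabilities

The formula for $\lambda_j$ in [12] could also be read as the largest probability of a *single* instance of level at least $j$. This cannot be the intended meaning, because both bounds of [12] would then fail.

To see this, place $M$ incomparable features above $f_0$, and let these features and the label be independent and uniform. That reading gives $\lambda_1=\lambda_2=2^{-M}$. Fix $n=100$ and $\delta=\frac12$, and let $M\to\infty$. Then
$$D_R\le100\log2+M\Big(\sum_{i=1}^{100}\frac2i-100\log2\Big)\to-\infty,$$
so the zero-one bound is undefined.

For the loss $l(a,y)=\min\{1,\max\{0,1-3ya\}\}$, every $w$ has $\varepsilon_w\ge\frac12$. With probability tending to one, some feature $f$ satisfies $2f(x_i)-1=y_i$ for all $i$. The classifier $w^Tx=(2f(x)-f_0(x))/3$ then lies in $\mathcal B$ and has $\hat\varepsilon_w=0$. But $C\to0$, so the claimed bound on the gap tends to $\sqrt{8\log(4)/100}<\frac12$.

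## 4 Conclusion

The capacity bound for Lipschitz losses follows from one concentration inequality and one induction. The partial order enters only through the expected number of features that occur in an instance. The zero-one bound follows from concentration alone.

The factor two in Theorem 2 arises when the accumulated objective is split into halves. It would be interesting to know whether another choice of reference classifier lowers this factor without lengthening the proof.

## 5 Appendix

The sample space is finite, so no questions of measurability arise.

### 5.1 Proof of Theorem 1

*Proof.* The only instance of level one is the vector $e$ in which $f_0$ alone is set. Let $p:=\Pr[x\ne e]$. By (1), we have $\lambda_1=1$ and $\sum_{j\ge2}\lambda_j\ge p$. Since $kd_j\ge1$ and the logarithm is concave,
$$D_R\ge\sum_{i=1}^n\Big(\log(1+p)+\frac1i\Big)\ge np\log2+1. \tag{3}$$

For $b\in\{-1,1\}$, let $q_b$ be the probability of the event $\{x=e,\ y\ne b\}$ and let $\hat q_b$ be its relative frequency in the sample. Apply (2) to each $q_b-\hat q_b$ with $\delta/2$ in place of $\delta$. With probability at least $1-\delta$, both differences are at most $\sqrt{\log(2/\delta)/(2n)}$.

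If $w$ predicts $b$ on $e$, then $\varepsilon_w\le p+q_b$ and $\hat\varepsilon_w\ge\hat q_b$. On the above event, all $w$ therefore satisfy
$$\varepsilon_w-\hat\varepsilon_w\le p+\sqrt{\frac{\log2}{2n}}+\sqrt{\frac{\log(1/\delta)}{2n}}.$$
Finally, the inequalities $(a+c)^2\le\frac43a^2+4c^2$ and $\frac23<\log2<1$, together with (3), give
$$\Big(p+\sqrt{\frac{\log2}{2n}}\Big)^2\le\frac43p^2+\frac{2\log2}n\le2p\log2+\frac2n\le\frac{2D_R}n.\qquad\square$$

### 5.2 Proof of Theorem 2

*Proof.* The features are Boolean, so (1) gives $\mathbf E\|x\|^2=\sum_f\Pr[f(x)=1]\le C$. Write $l_i(w):=l(w^Tx_i,y_i)$. For $0\le t\le n$ and $u\in\mathbb R^m$, define
$$h_t(u):=\max_{w\in\mathcal B}\Big[u^Tw+\sum_{i=1}^t\big(\varepsilon_w-l_i(w)\big)\Big].$$
All maxima in this proof exist by continuity and compactness. We show by induction on $t$ that
$$\mathbf E\,h_t(u)\le\sqrt{\|u\|^2+4L^2Ct}\qquad\text{for all }u\in\mathbb R^m. \tag{4}$$

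For $t=0$ we have $h_0(u)=\|u\|$. Let $t\ge1$, fix $u$, and put
$$A(w):=u^Tw+\sum_{i<t}\big(\varepsilon_w-l_i(w)\big).$$
Choose $v\in\mathcal B$, as a function of the first $t-1$ examples, to maximize $\frac12A(v)+\varepsilon_v$. Then every $w\in\mathcal B$ satisfies
$$
\begin{aligned}
A(w)+\varepsilon_w-l_t(w)
&\le\tfrac12A(w)+\tfrac12A(v)+\varepsilon_v-l_t(w)\\
&\le\tfrac12A(w)+\tfrac12A(v)+L\,|(w-v)^Tx_t|+\varepsilon_v-l_t(v)\\
&\le\tfrac12h_{t-1}(u+2Lx_t)+\tfrac12h_{t-1}(u-2Lx_t)+\varepsilon_v-l_t(v).
\end{aligned}
$$
The first line holds by the choice of $v$, and the second by the Lipschitz condition. For the third, let $s\in\{-1,1\}$ be the sign of $(w-v)^Tx_t$. The first three terms of the second line then equal $\frac12[A(w)+2Ls\,x_t^Tw]+\frac12[A(v)-2Ls\,x_t^Tv]$, and each bracket is at most its maximum over $\mathcal B$.

The last line does not involve $w$, so it bounds $h_t(u)$. Example $t$ is independent of $v$, so $\varepsilon_v-l_t(v)$ has mean zero. It is also independent of the function $h_{t-1}$, so the induction hypothesis applies conditionally on $x_t$. By the concavity of the square root and the parallelogram law,
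$$
\begin{aligned}
\mathbf E\,h_t(u)&\le\mathbf E\,\frac12\sum_{s=\pm1}\sqrt{\|u+2Lsx_t\|^2+4L^2C(t-1)}\\
&\le\sqrt{\|u\|^2+4L^2\,\mathbf E\|x_t\|^2+4L^2C(t-1)}.
\end{aligned}
$$
Since $\mathbf E\|x_t\|^2\le C$, this proves (4).

Now let $g:=h_n(0)/n=\max_{w\in\mathcal B}(\varepsilon_w-\hat\varepsilon_w)$. By (4), $\mathbf E\,g\le2L\sqrt{C/n}$. The loss lies in $[0,1]$, so replacing one example changes $g$ by at most $1/n$. Inequality (2) completes the proof. $\square$

### 5.3 Theorem 1 without a Least Feature

This supplement is needed only if one leaves the setting of Section 2 and allows orders in which the constant feature $f_0$ does not precede all others. The proof of Theorem 2 is unaffected. Theorem 1 also remains true. For the empty order it becomes the classical VC bound, and we use the three classical facts behind that bound (see chapter 3 of [11] and chapters 6, 9 and 26 of [13]). Below, $z_i=(x_i,y_i)$ and the $\sigma_i$ are independent uniform signs.

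- *Symmetrization.* For a finite class of real functions $g$, we have $\mathbf E\max_g[\mathbf Eg-\frac1n\sum_ig(z_i)]\le\frac2n\mathbf E\max_g\sum_i\sigma_ig(z_i)$.
- *Massart's lemma.* For nonempty $V\subseteq\{-1,1\}^N$, we have $\mathbf E\max_{a\in V}\sigma^Ta\le\sqrt{2N\log|V|}$.
- *Sauer's lemma for halfspaces.* The functions $\operatorname{sgn}(w^Tx)$ label $N$ points of $\mathbb R^d$ in at most $(N+1)^d$ ways.

*Proof.* Put $p:=\Pr[\lambda(x)\ge2]$, $\Lambda:=\sum_j\lambda_j$ and $H_n:=\sum_{i=1}^n1/i\ge\log(n+1)$. Some minimal feature $f\preceq f_0$ is always one. Hence (1) gives $\lambda_1=1$, $C\ge d_1$ and $1+p\le\Lambda\le k$. Jensen's inequality with weights $\lambda_j/\Lambda$ yields
$$D_R\ge n\log\Lambda+\frac{kC}{\Lambda}H_n\ge\frac{np}2+d_1H_n.$$

Let $g_w$ be the zero-one loss of $w$ multiplied by the indicator of $\lambda(x)=1$, and let $Z:=\max_w[\mathbf Eg_w-\frac1n\sum_ig_w(z_i)]$. Then $\varepsilon_w-\hat\varepsilon_w\le p+Z$ for all $w$.

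The set $I:=\{i:\lambda(x_i)=1\}$ has expected size $(1-p)n$, and its instances lie in a subspace of dimension $d_1$. Since $\sum_{i\in I}\sigma_i$ has mean zero, the three facts and Jensen's inequality give
$$\mathbf EZ\le\frac1n\mathbf E\max_w\sum_{i\in I}\sigma_i\big(2g_w(z_i)-1\big)\le\frac1n\mathbf E\sqrt{2|I|d_1H_n}\le\sqrt{1-p}\,\sqrt{\frac{2d_1H_n}n}.$$
The Cauchy–Schwarz inequality with the unit vector $(\sqrt p,\sqrt{1-p})$ now shows that
$$p+\mathbf EZ\le\sqrt{p+\frac{2d_1H_n}n}\le\sqrt{\frac{2D_R}n}.$$
Applying (2) to $Z$ finishes the proof. $\square$
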